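\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\mean}{mean}

\title{A Sharp Threshold for Resolving Spikes\\ by Operator-Informed Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a diffusion model built from a fixed number of generator
eigenfunctions can resolve $k$ Gaussian spikes of a common width, whatever
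their positions, weights and width. We consider operator-informed score
matching with Hermite polynomials under Ornstein--Uhlenbeck flow and with
Fourier modes under heat flow on the circle. In one dimension the two
families have the same exact threshold. With at most $3\cdot2^{k-2}$
features, the generated law can be almost singular to the target, even with
infinite data. With more features, its Kullback--Leibler error is bounded
by a constant depending only on $k$. For Hermite polynomials, the same
degree is critical in every dimension. We also show that the cutoff needed
to make the integrated score error at most $\varepsilon$ is
$2^{k+o(k)}\log^3(1/\varepsilon)$ in both settings. In particular, a
band-limited score can generate arbitrarily close point masses at their
exact locations. The exponential cost arises because a remote spike of
vanishing weight halves the degree available to all the others.
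\end{abstract}

\section{Introduction and Background}

Let $\rho_0$ be a data distribution, and let $(X_t)_{t\ge0}$ be a forward
diffusion started from it, with marginals $\rho_t$ and scores $s_t$.
Operator-informed score matching (OISM) \cite{shen,khoo} fits $s_t$ in a
space $\F_N$ spanned by gradients of finitely many eigenfunctions of the
generator. We consider the following two settings.
\begin{itemize}
\item[(H)] Ornstein--Uhlenbeck (OU) flow
$\dd X_t=-X_t\,\dd t+\sqrt2\,\dd W_t$ on $\R^d$. The space $\F_N$ consists
of the gradients of polynomials of degree at most $N$. We set $D=N$.
\item[(F)] Heat flow $\dd X_t=\sqrt2\,\dd W_t$ on $\T=\R/2\pi\mathbb Z$.
The space $\F_N$ consists of the real trigonometric polynomials of degree
at most $N$ with mean zero. We set $D=2N$.
\end{itemize}
In one dimension, $D$ is the number of features. We assume $D\ge2$.

Miyatake \cite{miyatake} compared these families for data whose density
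with respect to the invariant law is bounded above and below. He showed
that the asymptotic variance of the Hermite fit can grow exponentially in
$N$. For the Fourier fit and a density of smoothness $s$, he bounded the
time-integrated approximation error by $O(N^{-2s})$ and deduced minimax
rates. Under his assumptions, the Fourier cutoff acts as a resolution
$1/N$.

The OISM linear system, however, is invertible at every positive time even
when the data consist of a few point masses. Let $\mathcal G_k$ be the
class of laws
\[
  \rho_0=\sum_{j=1}^k w_j\,\mathcal N(x_j,\tau^2I),\qquad \tau\ge0,
\]
taken modulo $2\pi$ in setting (F). The centers, the weights and the width
are unrestricted. We ask whether there is a cutoff, depending only on $k$,
at which OISM resolves every law in $\mathcal G_k$.

The resolution heuristic suggests that there is none. A parameter count
suggests that about $2k$ features should be enough. We show that such a
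cutoff exists and is exponential in $k$.

\subsection*{Main results}

Let $\widehat\rho$ be the law generated by the reverse diffusion with the
population OISM score and a long time horizon. Let $\mathcal E_k(N)$ be the
supremum over $\mathcal G_k$ of the squared score error, integrated over
all $t>0$. It bounds $\KL(\rho_0\|\widehat\rho)$.

\medskip
\noindent\textbf{Informal Theorem 1 (Exact threshold).}
Let $k\ge2$. In both settings,
\[
\begin{aligned}
 D\le3\cdot2^{k-2}&\quad\Longrightarrow\quad
   \sup_{\rho_0\in\mathcal G_k}\TV(\rho_0,\widehat\rho)=1,\\
 D>3\cdot2^{k-2}&\quad\Longrightarrow\quad
   \sup_{\rho_0\in\mathcal G_k}\KL(\rho_0\|\widehat\rho)
   \le\mathcal E_k(N)<\infty .
\end{aligned}
\]

\noindent\textbf{Informal Theorem 2 (Cutoff for a prescribed accuracy).}
In both settings, the least $N$ with $\mathcal E_k(N)\le\varepsilon$ is
$2^{k+o(k)}\log^3(1/\varepsilon)$, uniformly in $\varepsilon\le1/2$ and in
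the dimension.

\paragraph{The threshold: remarks and related work.}
A law with $k$ atoms on the line is determined by $2k-1$ moments. This
underlies moment methods for Gaussian mixtures \cite{wuyang}, and its
Fourier analogue underlies super-resolution \cite{candes}. Alghamdi and
Calmon \cite{alghamdi} study the error of the best polynomial denoiser in
a Gaussian channel and its integral over signal-to-noise ratios. They
prove convergence as the degree grows, for a fixed input law. Our results
fix the degree, are uniform over the input, and also concern the generated
law. Koehler, Heckett and Risteski \cite{koehler} show that separated modes
can make score matching statistically inefficient. The failure found here
occurs with infinite data.

Our hard instances have a counterpart in potential theory. Adding remote
points one at a time to a planar set produces exponentially small harmonic
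measure; see Calvert, Ganguly and Hammond \cite{calvert}, and the sparse
example of Cai et al.\ \cite{cai}, which builds on an observation of
Lawler. Our positive result uses Fekete's idea of choosing interpolation
nodes that maximize a Vandermonde product.

Three points help in reading the threshold.
\begin{itemize}
\item \textbf{The sampler itself fails.} Below the threshold we bound the
generated law directly, so the conclusion does not depend on the tightness
of Girsanov's inequality.
\item \textbf{The missing resource is not information.} For large $k$, the
moments that enter the linear system determine the mixture long before
the threshold is reached.
\item \textbf{The two families agree.} Their product structures lead to
very different variances \cite{miyatake}, but they need the same number of
features to resolve spikes.
\end{itemize}

\paragraph{Prescribed accuracy: remarks and related work.}
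Gatmiry, Kelner and Lee \cite{gatmiry} and Chen, Kontonis and Shah
\cite{cks} approximate Gaussian mixture scores by \emph{piecewise}
polynomials, after clustering the components. The degree in \cite{gatmiry}
is of order $\log^7(1/\varepsilon)$, with $\varepsilon$ required to be
small in terms of the radius, the dimension and the smallest weight. In
\cite[Section~2.2]{cks}, the use of one interpolating polynomial is
considered and set aside, because it is unclear whether Gaussian tails can
offset its growth when there are many components. For a common covariance,
our second theorem determines the cost of having no partition, including
the base of the exponential and the power of the logarithm. It covers all
noise levels down to zero.

The proof approximates Cauchy kernels using polynomials that peak off the
real axis. This device comes from the classical solution of Bernstein's
weighted approximation problem \cite[Chapter~VI]{koosis}. The main work is
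to construct such polynomials with nearly optimal degree, uniformly over
the centers.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:threshold}
proves the threshold, Section~\ref{sec:accuracy} treats prescribed
accuracy, and Section~\ref{sec:discussion} lists open questions. Longer
proofs are in the appendices.

\section{Score matching along diffusion processes}
\label{sec:setup}

Throughout, $k\ge2$ and $Z$ is standard Gaussian. The symbols $c,C$ denote
absolute positive constants, and $C_k$ denotes constants bounded by
$\exp(C4^k)$. All of them may change from line to line.

\subsection{Operator-informed score matching}

The population OISM fit $s_{t,N}$ is the orthogonal projection of $s_t$
onto $\F_N$ in $L^2(\rho_t)$. The OISM estimator from a sample is the same
object with $\rho_0$ replaced by the empirical law. Define
\[
 \mathcal B_N(\rho_0):=\int_0^\infty\norm{s_{t,N}-s_t}_{L^2(\rho_t)}^2\dd t,
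 \qquad
 \mathcal E_k(N):=\sup_{\rho_0\in\mathcal G_k}\mathcal B_N(\rho_0).
\]
Let $b$ be the forward drift and $\rho_\infty$ the invariant law. The
sampler is
\[
 \dd\widehat X_t=\bigl(-b+2s_{T-t,N}\bigr)(\widehat X_t)\,\dd t
   +\sqrt2\,\dd W_t,\qquad \widehat X_0\sim\rho_\infty .
\]
Let $\widehat\rho_{N,T}$ be the law of $\lim_{t\uparrow T}\widehat X_t$. A
path that explodes or has no limit is sent to a cemetery state, and so
counts as an error. The Girsanov comparison \cite{chen} gives
\begin{equation}
 \limsup_{T\to\infty}\KL(\rho_0\|\widehat\rho_{N,T})\le\mathcal B_N(\rho_0).
 \label{eq:girsanov}
\end{equation}
Appendix~\ref{app:support} gives the localization that this requires.

\subsection{Parametrization by the noise level}

Let $\xi\sim\mu:=\sum_jw_j\delta_{x_j}$ be independent of $Z$. In (H),
$e^tX_t$ has the law of $Y=\xi+\sigma Z$ with $\sigma^2=\tau^2+e^{2t}-1$.
In (F), $X_t$ has this law modulo $2\pi$, with $\sigma^2=\tau^2+2t$. The
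score of $Y$ is $s^\mu_\sigma(Y)=-\E[Z\mid Y]/\sigma$. Its projection
$s^\mu_{\sigma,N}$ onto $\F_N$ is therefore the unique minimizer of
\begin{equation}
 \mathcal J(g):=\E\,|g(\xi+\sigma Z)+Z/\sigma|^2,\qquad g\in\F_N .
 \label{eq:J}
\end{equation}
Set $e_N(\mu,\sigma):=\sigma^2\,\E|s^\mu_{\sigma,N}(Y)-s^\mu_\sigma(Y)|^2$.
Then $e_N\le\sigma^2\mathcal J(g)$ for every $g\in\F_N$. Polynomial spaces
are invariant under dilation, so in both settings a change of variables
gives
\begin{equation}
 \mathcal B_N(\rho_0)=\int_\tau^\infty e_N(\mu,\sigma)\,\frac{\dd\sigma}{\sigma}.
 \label{eq:scale}
\end{equation}
In the same coordinates, with the clock $v=-\sigma^2$, the sampler solves
\begin{equation}
 \dd\widehat Y_v=s^\mu_{\sigma,N}(\widehat Y_v)\,\dd v+\dd W_v
 \label{eq:sampler}
\end{equation}
and stops at $\sigma=\tau$.

In (H), if $\mu$ lies in a subspace, then the fit splits along that
subspace and $e_N$ may be computed within it. We may thus take $d=1$ in
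lower bounds and $d\le k$ in upper bounds. We also have
\begin{equation}
 e_N(\mu,\sigma)\le k,\qquad\text{and in (F)}\quad
 e_N(\mu,\sigma)\le C\sigma^2e^{-\sigma^2}\ \text{ for }\sigma\ge1 .
 \label{eq:trivial}
\end{equation}
These facts are checked in Appendix~\ref{app:support}.

By \emph{unit noise} we mean that all lengths have been divided by
$\sigma$. The circle then has radius $R=1/\sigma$, and $\F_N$ has the
frequencies $\pm1/R,\dots,\pm N/R$.

\section{An exact threshold for both approximation families}
\label{sec:threshold}

\begin{theorem}[Resolution threshold]
\label{thm:threshold}
Consider setting (H) in any dimension, or setting (F).
\begin{itemize}
\item[(a)] If $D\le3\cdot2^{k-2}$, then $\mathcal E_k(N)=\infty$ and
\[
 \sup_{\rho_0\in\mathcal G_k}\ \liminf_{T\to\infty}
 \TV(\rho_0,\widehat\rho_{N,T})=1 .
\]
\item[(b)] If $D>3\cdot2^{k-2}$, then
\[
 \sup_{\rho_0\in\mathcal G_k}\ \limsup_{T\to\infty}
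 \KL(\rho_0\|\widehat\rho_{N,T})\le\mathcal E_k(N)\le Ck^34^k .
\]
\end{itemize}
\end{theorem}

For $k=2,3,4,5,6$, the least sufficient Hermite degrees are $4,7,13,25,49$.
The least sufficient Fourier cutoffs are $2,4,7,13,25$.

\subsection{Mechanism behind the failure}

A polynomial that stays moderate near a remote point must spend about half
of its coefficients there. This remains true when that point carries very
little weight.

\begin{lemma}[A remote atom halves the degree]
\label{lem:halving}
Consider (H) with $d=1$ and $N\ge3$. Let $\mu$ be finitely supported, and
set $\mu_L=(1-L^{-1})\mu+L^{-1}\delta_L$. As $L\to\infty$,
\[
 s^{\mu_L}_{\sigma,N}(y)\longrightarrow s^\mu_{\sigma,\lceil N/2\rceil}(y),
\]
locally uniformly in $(\sigma,y)\in(0,\infty)\times\R$.
\end{lemma}

\begin{proof}
Put $m=\lceil N/2\rceil$, so that $2m-2\le N-1\le2m-1$. All bounds below
are uniform for $\sigma$ in a compact subset of $(0,\infty)$. With
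$\mathcal J$ as in \eqref{eq:J} for $\mu$, the fit
$q_L=s^{\mu_L}_{\sigma,N}$ minimizes
\[
 \mathcal J_L(q)=(1-L^{-1})\mathcal J(q)
   +L^{-1}\E|q(L+\sigma Z)+Z/\sigma|^2 .
\]
Since $\mathcal J_L(q_L)\le\mathcal J_L(0)=\sigma^{-2}$, the Taylor
coefficients of $q_L$ are $O(1)$ at $0$ and $O(L^{1/2})$ at $L$. Hence the
first $m$ Taylor coefficients of $u\mapsto q_L(Lu)$, at both $u=0$ and
$u=1$, are $O(L^{m-1/2})$. These data determine a polynomial of degree at
most $2m-1$, so all its coefficients are $O(L^{m-1/2})$. The coefficient of
$y^r$ in $q_L$ is therefore $O(L^{m-1/2-r})$, which tends to zero for
$r\ge m$.

Now let $q^\star=s^\mu_{\sigma,m}$. Let $\bar q_L$ be the polynomial of
degree at most $2m-2$ that shares its first $m$ Taylor coefficients at $0$
with $q^\star$ and vanishes to order $m-1$ at $L$. The same rescaling shows
that its $r$th Taylor coefficient at either point is $O(L^{m-1-r})$. Thus
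$\bar q_L\to q^\star$, and its coefficients at $L$ are bounded. It follows
that
\[
 (1-L^{-1})\mathcal J(q_L)\le\mathcal J_L(\bar q_L)=\mathcal J(q^\star)+o(1).
\]
The quadratic form $\mathcal J$ is uniformly strictly convex, and $q^\star$
is its minimizer in degree at most $m-1$. Hence $q_L\to q^\star$.
\end{proof}

\begin{lemma}[Small arcs reduce to the line]
\label{lem:arc}
Let $\mu$ be finitely supported on $\R$, and let $\mu^h$ be its image under
$x\mapsto hx\bmod2\pi$. As $h\downarrow0$, the rescaled Fourier fit
$h\,s^{\mu^h}_{h\sigma,N}(hy)$ converges to the polynomial fit
$s^\mu_{\sigma,2N}(y)$, locally uniformly in $(\sigma,y)$.
\end{lemma}

\begin{proof}
The map from $\F_N$ to the first $2N$ derivatives at $0$ has a Vandermonde
matrix in the basis of exponentials, so it is bijective. Hence $\F_N$ has a
basis $g_0,\dots,g_{2N-1}$ with $g_r(x)=x^r+O(|x|^{2N})$ on all of $\R$.
The rescaled fit minimizes the functional \eqref{eq:J} for $(\mu,\sigma)$
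over the span of the functions
\[
 h^{-r}g_r(hy)=y^r+O(h|y|^{2N}),\qquad 0\le r<2N .
\]
Its normal equations converge to those of the polynomial fit, which are
nonsingular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Fix $0<\tau<1/4$ and start with (H) for $d=1$. We claim that some $\mu$
with at most $k$ atoms satisfies
\begin{equation}
 \mu(\{-1,1\})>1-\tau,\qquad
 \max_{|y|\le3,\ \tau\le\sigma\le1}|s^\mu_{\sigma,N}(y)|<4 .
 \label{eq:blind}
\end{equation}
If $N\le3$, take $\mu=\frac12(\delta_{-1}+\delta_1)$. The fit is odd and
has degree at most two, so it equals $-y/(1+\sigma^2)$. If $N\ge4$, then
$k\ge3$ and $2\le\lceil N/2\rceil\le3\cdot2^{k-3}$. The claim then follows
by induction on $k$ from Lemma~\ref{lem:halving}.

Take $\rho_0=\mu*\mathcal N(0,\tau^2)$, and take $T$ large enough that the
sampler starts above the noise level $1$. We show that the bounded drift in
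\eqref{eq:blind} cannot concentrate the output near $\pm1$. Put
$r=\sqrt\tau$ and $a=r^2+\sigma^2-\tau^2$. For $y_0\in\{-1,1\}$, let
\[
 G(v,y)=r\,a^{-1/2}\exp\bigl(-(y-y_0)^2/(2a)\bigr).
\]
Then $\partial_vG+\frac12\partial_y^2G=0$, and
$G+|\partial_yG|\le Cr/a$ for $\tau\le\sigma\le1$. Fix a smooth
$0\le\chi\le1$ that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$.
Apply It\^o's formula to $\chi G$ along \eqref{eq:sampler}, from $\sigma=1$
to $\sigma=\tau$, giving it the value zero after an explosion. Its initial
value is at most $r$, and by \eqref{eq:blind} its drift is at most $Cr/a$.
Therefore
\[
 e^{-1/2}\,\widehat\rho_{N,T}\bigl([y_0-r,y_0+r]\bigr)
 \le r+Cr\log(2/r^2).
\]
By Chebyshev's inequality, $\rho_0$ gives the two intervals a total mass of
at least $(1-\tau)^2$. Letting $\tau\downarrow0$ proves the assertion about
total variation.

In (F), choose $\mu$ satisfying \eqref{eq:blind} at cutoff $2N$, and shrink
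the centers and the width by a factor $h$. By Lemma~\ref{lem:arc}, the
rescaled drift satisfies the same bound when $h$ is small. The preceding
argument is local, so it applies unchanged.

Finally, $\mathcal E_k(N)=\infty$ follows from \eqref{eq:girsanov} and the
Bretagnolle--Huber inequality $\TV^2\le1-e^{-\KL}$.
\end{proof}

\subsection{Interpolation above the threshold}

When the atoms are far apart at unit noise, the score near $x_j$ is close
to $-(x-x_j)$. We match it by interpolation, assigning a multiplicity $m_j$
to each atom. Every atom needs $m_j\ge2$, for a value and a slope. To keep
the interpolant bounded, we choose the multiplicities to maximize a
Vandermonde product. The next lemma shows when these two requirements are
compatible.

Let $x_1,\dots,x_r$, with $r\le k$, be points of a metric space with
distances $\ell_{ij}\ge\Delta\ge1$ for $i\ne j$. For
$m\in\mathbb Z_{\ge0}^r$, set
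\[
 J:=\sum_jm_j,\qquad V(m):=\prod_{i<j}\ell_{ij}^{m_im_j},\qquad
 \Pi_i:=\prod_{l\ne i}\ell_{il}^{m_l}.
\]
If $m^{j\to i}$ is obtained from $m$ by moving one unit from $j$ to $i$,
then
\begin{equation}
 \frac{V(m^{j\to i})}{V(m)}=\frac{\Pi_i}{\Pi_j\,\ell_{ij}} .
 \label{eq:move}
\end{equation}

\begin{lemma}[Counting multiplicities]
\label{lem:count}
Suppose that $m_i\le1$.
\begin{itemize}
\item[(i)] If $J>3\cdot2^{k-2}$, then some $j\ne i$ has $m_j\ge1$ and
$V(m^{j\to i})\ge2^{-J}\Delta V(m)$.
\item[(ii)] Suppose that $r\ge3$ and that the two largest distances from
$x_i$ have ratio at most $A$. If $J>9\cdot2^{k-4}+1$, then the conclusion
of (i) holds with $(2A)^{-J}$ in place of $2^{-J}$.
\end{itemize}
\end{lemma}

\begin{proof}
Relabel $i$ as $0$, and label the other points $1,\dots,r-1$ in increasing
order of $u_j:=\log\ell_{0j}$. Put $S_j=m_0+\dots+m_j$. The triangle
inequality gives $\log\ell_{jl}\le\max(u_j,u_l)+\log2$. For $m_j\ge1$,
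substituting this in \eqref{eq:move} yields
\begin{equation}
 \log\frac{V(m^{j\to0})}{V(m)}\ge(m_j-1-S_{j-1})u_j
   +\sum_{1\le l<j}m_lu_l-J\log2 .
 \label{eq:gain}
\end{equation}
Let $j\ge1$ be the first index with $S_j>3\cdot2^{j-1}$. It exists in
case (i). The coefficient of $u_j$ in \eqref{eq:gain} is the integer
$S_j-1-2S_{j-1}$. If $j=1$, it is at least $4-1-2=1$. If $j\ge2$, it is
nonnegative, and it vanishes only if $S_{j-1}=3\cdot2^{j-2}\ge3$, in which
case $\sum_{1\le l<j}m_l\ge2$. In all cases $m_j\ge1$, and the right side
of \eqref{eq:gain} is at least $\log\Delta-J\log2$.

In case (ii), we may assume that no such index exists. Take $j=r-1$. Then
\[
 m_j-1-S_{j-2}=J-1-S_{r-2}-S_{r-3}\ge J-1-9\cdot2^{r-4}>0 .
\]
Since $u_{j-1}\ge u_j-\log A$, the right side of \eqref{eq:gain} is at
least $(m_j-1-S_{j-2})u_j-J\log(2A)\ge\log\Delta-J\log(2A)$.
\end{proof}

Part (ii) is needed only on the circle, to enforce the mean-zero
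constraint. Appendix~\ref{app:interp} builds the interpolant and proves the
following bound.

\begin{proposition}[Decay away from critical scales]
\label{prop:decay}
Suppose that $D>3\cdot2^{k-2}$ and that $\mu$ has at most $k$ atoms. Let
$\mathcal S$ consist of the number $1$ and the distances between distinct
atoms, measured along chords in (F). Then, for all $\sigma>0$,
\[
 e_N(\mu,\sigma)\le C_k\max_{\ell\in\mathcal S}
   \min(\ell/\sigma,\sigma/\ell)^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Suppose that $e_N\le\eta\le C_k$ for all such $\mu$ and all $\sigma$. Since
$|\mathcal S|\le k^2$, equation \eqref{eq:scale} and
Proposition~\ref{prop:decay} give
\begin{equation}
 \mathcal E_k(N)\le k^2\int_\R\min\bigl(\eta,C_ke^{-2|u|}\bigr)\,\dd u
  =k^2\eta\bigl(1+\log(C_k/\eta)\bigr).
 \label{eq:integrate}
\end{equation}
Take $\eta=k$ by \eqref{eq:trivial}, and apply \eqref{eq:girsanov}.
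\end{proof}

\section{The cutoff needed for a prescribed accuracy}
\label{sec:accuracy}

Let $N^\star(k,\varepsilon)$ be the least $N$ with
$\mathcal E_k(N)\le\varepsilon$.

\begin{theorem}[Matching bounds on the cutoff]
\label{thm:accuracy}
Consider setting (H) in any dimension, or setting (F). For all $k\ge2$ and
$0<\varepsilon\le1/2$,
\[
 c\,2^k\log^3(1/\varepsilon)\le N^\star(k,\varepsilon)
 \le2^ke^{C\sqrt{k\log k}}\log^3(1/\varepsilon).
\]
\end{theorem}

\subsection{Integrated approximation error}

The upper bound rests on an approximation result for plane waves. On the
circle, it says that low frequencies can imitate arbitrarily high ones,
provided that the error is measured near only $k$ points.

\begin{proposition}[Approximation of plane waves]
\label{prop:wave}
For each $\Omega\ge1$ there is a cutoff $N$, with
$2^k\le N\le2^ke^{C\sqrt{k\log k}}\Omega^2$, that has the following
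property. Let $p$ be a mixture of at most $k$ unit-variance Gaussians on
$\R$, or on a circle of any radius $R$. Let $0<|\zeta|\le\Omega$, with
$\zeta\in\mathbb Z/R$ in the second case. Then, for every $\beta\in\R$,
\[
 \inf_{g\in\F_N}\norm{\cos(\zeta\,\cdot+\beta)-g}_{L^2(p)}\le e^{-\Omega^2}.
\]
\end{proposition}

Up to an error exponentially small in $\lambda$, the score at unit noise is
a superposition of plane waves of frequency $O(\lambda^{3/2})$. Squaring
this frequency gives the cubic dependence on $\lambda$.

\begin{proposition}[Uniform error at one noise level]
\label{prop:uniform}
There is an absolute constant $C_1$ such that, for every
$\lambda\ge C_1k^2$, some $N$ with
$2^k\le N\le2^ke^{C\sqrt{k\log k}}\lambda^3$ satisfies
$e_N(\mu,\sigma)\le e^{-\lambda/5}$ for all $\sigma>0$ and all $\mu$ with
at most $k$ atoms.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:accuracy}.

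\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:accuracy}]
Apply \eqref{eq:integrate} with $\eta=e^{-\lambda/5}$. After enlarging
$C_1$,
\[
 \mathcal E_k(N)\le k^2e^{-\lambda/5}(1+C4^k+\lambda/5)\le e^{-\lambda/6}.
\]
Take $\lambda=C_1k^2+6\log(1/\varepsilon)\le Ck^2\log(1/\varepsilon)$.
\end{proof}

\subsection{Optimality and exact recovery}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:accuracy}]
Write $\mathcal E^\R_k$ for the error in (H) with $d=1$. In
Lemmas~\ref{lem:halving} and~\ref{lem:arc}, the densities and true scores
also converge pointwise, after rescaling in the second case. Fatou's lemma
in $(y,\sigma)$ therefore gives
$\mathcal E_{k+1}^\R(N)\ge\mathcal E_k^\R(\lceil N/2\rceil)$ for $N\ge3$.
It also gives $\mathcal E_k(N)\ge\mathcal E_k^\R(D)$ in (F), and this holds
in (H) by restriction to a line.

Suppose that $\mathcal E_k(N)\le\varepsilon$. Then $D>3\cdot2^{k-2}$ by
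Theorem~\ref{thm:threshold}, and
\[
 \varepsilon\ge\mathcal E_2^\R(m),\qquad
 m:=\lceil D/2^{k-2}\rceil\le CN2^{-k}.
\]
It remains to show that $\mathcal E_2^\R(m)\ge\exp(-Cm^{1/3})$.

Take $\mu=\frac12(\delta_{-1}+\delta_1)$ and $a=1/\sigma$. At unit noise,
the score is $-x+a\tanh(ax)$, and the density is at least $e^{-a^2/2}$
times the standard Gaussian density. Let $j\in\{m,m+1\}$ be odd, and let
$\phi_j$ be the normalized Hermite polynomial of degree $j$. By
orthogonality,
\[
 e_m(\mu,\sigma)\ge e^{-a^2/2}\gamma_j^2,\qquad
 \gamma_j:=\E[a\tanh(aZ)\phi_j(Z)].
\]
We use the standard identities
\[
 a\tanh(ax)=\int_0^\infty\frac{\sin(\zeta x)}{\sinh(\pi\zeta/2a)}\,\dd\zeta,
 \qquad
 \E[e^{i\zeta Z}\phi_j(Z)]=\frac{(i\zeta)^je^{-\zeta^2/2}}{\sqrt{j!}} .
\]
They give
\[
 |\gamma_j|=\int_0^\infty
  \frac{\zeta^je^{-\zeta^2/2}}{\sqrt{j!}\,\sinh(\pi\zeta/2a)}\,\dd\zeta
  \ge c\,j^{-1/4}e^{-\pi\sqrt j/a},
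\]
where we restricted the integral to $[\sqrt j,\sqrt j+1]$ and applied
Stirling's formula. Integrating over $j^{1/6}\le a\le2j^{1/6}$ in
\eqref{eq:scale}, with $\tau=0$, finishes the proof.
\end{proof}

For point masses, the population result applies directly to the estimator.

\begin{corollary}[Exact recovery of locations]
Let $\rho_0$ have at most $k$ atoms and no other mass, and let
$N\ge N^\star(k,\varepsilon)$. Let $\widehat\rho^{\,(n)}_{N,T}$ be generated
by unregularized OISM fitted to $n$ independent observations. In the limit
$T\to\infty$, its output is exactly an atom of $\rho_0$ with probability at
least $e^{-\varepsilon}$, and
\[
 \limsup_{T\to\infty}\E\,\TV\bigl(\rho_0,\widehat\rho^{\,(n)}_{N,T}\bigr)
 \le\tfrac12\sqrt{k/n}+\sqrt{\varepsilon/2}.
\]
\end{corollary}

\begin{proof}
The empirical law belongs to $\mathcal G_k$, so \eqref{eq:girsanov} applies
to it with right side at most $\varepsilon$. Data processing gives the
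first claim. The expected total variation distance from the empirical law
to $\rho_0$ is at most $\frac12\sum_j\sqrt{w_j/n}\le\frac12\sqrt{k/n}$.
Pinsker's inequality then gives the second claim.
\end{proof}

\section{Discussion and open questions}
\label{sec:discussion}

For spikes of a common width, the cutoff in OISM limits how many of them
can be resolved uniformly, and this number is about $\log_2N$. It does not
limit how close or how narrow they are. Some assumption on the widths is
necessary. For $\rho_0=\frac12(\delta_0+\rho_\infty)$, the Gram matrices
are bounded below, so the fit stays bounded as $t\downarrow0$. The Fisher
information is not integrable at zero, and so $\mathcal B_N(\rho_0)=\infty$
for every $N$.

Our hard instances have a small positive width and very rapidly growing
gaps. It would be useful to find the sharp cutoff when the ratio of the
largest to the smallest gap is bounded. The $\log^3(1/\varepsilon)$ lower
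bound is proved for the integrated score error, and we do not know whether
the generated law can converge faster. We have not determined the Fourier
threshold on $\T^d$ for $d\ge2$. Estimation error for $\tau>0$ and time
discretization are also outside our analysis.

\appendix
\numberwithin{equation}{section}

\section{Supporting derivations}
\label{app:support}

\paragraph{The Girsanov bound.}
Stop the exact and fitted reverse processes at the earlier of time $T-1/j$
and the exit time from the ball of radius $j$. Before this time both drifts
are bounded and Lipschitz in space. By Girsanov's theorem, the relative
entropy of the stopped laws is at most
$\KL(\rho_T\|\rho_\infty)+\mathcal B_N(\rho_0)$. As $j\to\infty$, the
stopped $\sigma$-fields increase to that of paths on $[0,T)$ with a
cemetery state. The same bound therefore holds for the full path laws. The
output is a measurable function of the path, and its law under the exact
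process is $\rho_0$, also when $\tau=0$. Data processing and
$\KL(\rho_T\|\rho_\infty)\to0$ give \eqref{eq:girsanov}.

\paragraph{Reduction to a subspace.}
In (H), let $\mu$ be supported in a subspace, and write $y=(y',y'')$ with
$y''$ orthogonal to it. The score is $(s(y'),-y''/\sigma^2)$, where $s$ is
the score within the subspace. Let $s_N$ be the fit to $s$. The variables
$Y'$ and $Y''$ are independent, and averaging a polynomial potential over
$Y''$ does not raise its degree. Hence $(s-s_N,0)$ is orthogonal to $\F_N$.
Since $N\ge2$, the full fit is $(s_N(y'),-y''/\sigma^2)$. In particular,
the first block of the sampler evolves on its own.

\paragraph{The bounds \eqref{eq:trivial}.}
Taking $g=0$ in \eqref{eq:J} gives $e_N\le d\le k$. In (F) with
$\sigma\ge1$, the density is bounded below by an absolute constant. Its
Fourier series bounds its derivative by $Ce^{-\sigma^2/2}$. This gives the
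second bound.

\section{Proofs for interpolation above the threshold}
\label{app:interp}

We work at unit noise. Put $\langle x\rangle=x$ on the line, and
$\langle x\rangle=2R\sin(x/2R)$ on the circle of radius $R$. This function
is $1$-Lipschitz, and $\ell_{ij}=|\langle x_i-x_j\rangle|$ is a metric. On
the circle, a product of $2q$ translates of $\langle\cdot\rangle$ is a
trigonometric polynomial of degree $q$. Set $J_0=3\cdot2^{k-2}+1$.

\begin{lemma}[Uniform interpolation]
\label{lem:interp}
Let $D\ge J_0$, and let $\Delta\ge C_k$ for a sufficiently large $C_k$. Let
$x_1,\dots,x_r$, with $r\le k$, lie on the line or on a circle of radius
$R\ge\Delta$. Suppose that $\ell_{ij}\ge\Delta$ for $i\ne j$. Then some
$g\in\F_N$ satisfies
\[
 |g(x_j+z)+z|\le C_k\Delta^{-1}(1+|z|)^{J_0}
 \qquad(z\in\R,\ 1\le j\le r).
\]
\end{lemma}

\begin{proof}
Call a function of $z$ \emph{negligible} if it is bounded by the right side
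above.

\emph{Choice of multiplicities.} On the line, take $J=J_0$. On the circle,
put $\eta=4^{-J_0-1}$, and choose a maximal subset of the points whose
mutual arc distances exceed $\eta R$. There are two cases.
\begin{itemize}
\item[(A)] The subset has at most two points. Take $J=J_0$.
\item[(B)] The subset has at least three points. Take
$J=\lfloor9\cdot2^{k-4}\rfloor+2\le J_0$. Every $x_i$ is at distance at
least $\eta R/4$ from two of these points. So Lemma~\ref{lem:count}(ii)
applies with $A=8/\eta$.
\end{itemize}
Let $m$ maximize $V$ subject to $\sum_jm_j=J$. Since $\Delta\ge C_k$,
Lemma~\ref{lem:count} shows that $m_i\ge2$ for all $i$. For $i\ne j$, put
\[
 \kappa_{ij}:=\frac{V(m^{i\to j})}{V(m)}=\frac{\Pi_j}{\Pi_i\,\ell_{ij}}\le1 .
\]
If $m_i=2$, then Lemma~\ref{lem:count} applies to $m^{i\to j}$, and the
maximality of $V(m)$ gives $\kappa_{ij}\le C_k/\Delta$. Thus, whether
$m_i=2$ or $m_i\ge3$,
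\begin{equation}
 \kappa_{ij}\,\Delta^{2-m_i}\le C_k/\Delta .
 \label{eq:kappa}
\end{equation}

\emph{The interpolant.} Define
\[
 h_i(x):=-\langle x-x_i\rangle\prod_{l\ne i}
   \left(\frac{\langle x-x_l\rangle}{\langle x_i-x_l\rangle}\right)^{m_l}.
\]
It has $J-m_i+1\le D-1$ factors. On the circle, if this number is odd,
multiply $h_i$ by $\cos((x-x_i)/2R)$. Then $h_i$ is a trigonometric
polynomial of degree at most $N$.

At $x=x_i+z$, each ratio in the product is within $|z|/\Delta$ of $1$. The
remaining factor is $-z+O(z^2/\Delta)$. Hence $h_i(x_i+z)+z$ is negligible.
At $x=x_j+z$ with $j\ne i$, we use $|\langle z\rangle|\le|z|$, and
$|\langle x-x_l\rangle|\le\ell_{jl}(1+|z|)$ for $l\ne j$. This gives
\[
 |h_i(x_j+z)|\le\kappa_{ij}\,\ell_{ij}^{2-m_i}(1+|z|)^J,
\]
which is negligible by \eqref{eq:kappa}. On the line, $g=\sum_ih_i$ proves
the lemma.

\emph{Removing the mean on the circle.} We find $m'\ge m$ whose sum is even
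and at most $2N$, such that
\[
 \omega(x):=\prod_l\bigl(\langle x-x_l\rangle/R\bigr)^{m'_l}
 \quad\text{satisfies}\quad\mean(\omega)\ge\tfrac12 .
\]
If all exponents are even, such a product is the squared modulus of a monic
polynomial on the unit circle. Its mean is then at least $1$ by Parseval's
identity. For $k=2$, we have $m=(4)$ or $m=(2,2)$, and we take $m'=m$. For
$k\ge3$, the number $J_0$ is odd, so $2N\ge J_0+1$.

In case (B), round each $m_l$ up to an even number. The new sum is even and
at most $J+k\le J_0+2$, so it is at most $J_0+1$.

In case (A), assign each point to a chosen point within arc distance
$\eta R$, and choose its real representative within that distance. Exactly
one group has odd total multiplicity. Add one to a multiplicity in that
group. Moving all points to their chosen points now gives even exponents.
It changes $\omega$ by at most $(J_0+1)2^{J_0}\eta\le1/2$, so
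$\mean(\omega)\ge1/2$.

Now set
\[
 g:=\sum_i\left(h_i-\frac{\mean(h_i)}{\mean(\omega)}\,\omega\right)\in\F_N .
\]
We have $|h_i|\le(2R)^{J-m_i+1}/\Pi_i$ everywhere, and
$|\omega(x_j+z)|\le C_kR^{-J}\Pi_j(1+|z|)^J$. The $i$th correction at
$x_j+z$ is therefore at most
\[
 C_k\,\frac{\Pi_j}{\Pi_i}\,R^{1-m_i}(1+|z|)^J .
\]
For $j=i$, this is negligible because $m_i\ge2$ and $R\ge\Delta$. For
$j\ne i$, use $\Pi_j/\Pi_i=\kappa_{ij}\ell_{ij}\le2R\kappa_{ij}$ and
\eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $\delta=\max_{\ell\in\mathcal S}\min(\ell/\sigma,\sigma/\ell)$. By
\eqref{eq:trivial}, we may assume that $\delta\le1/C_k$, and in (F) that
$\sigma\le1$. In (F) we then have $R\ge1/\delta$. At unit noise, every
distance between atoms is at most $\delta$ or at least $1/\delta$. Being
within distance $\delta$ is thus an equivalence relation. Choose
representatives $x_1,\dots,x_r$ of its classes. In one dimension, let $g$
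be given by Lemma~\ref{lem:interp} with $\Delta=1/\delta$.

In (H) with $2\le d\le k$, choose an orthonormal basis $(\theta_a)$ such
that
\[
 |\theta_a\cdot(x_i-x_j)|\ge k^{-4}|x_i-x_j|\qquad\text{for all }a,i,j .
\]
A uniformly random basis violates any one of these inequalities with
probability at most $\sqrt d\,k^{-4}$. Such a basis therefore exists by a
union bound. Apply Lemma~\ref{lem:interp} to the points $\theta_a\cdot x_j$
with $\Delta=k^{-4}/\delta$, obtaining polynomials $g_a$. Set
$g(y)=\sum_ag_a(\theta_a\cdot y)\,\theta_a$. This is the gradient of a
polynomial of degree at most $N$.

In every case, $\xi$ lies within $2\delta$ of a representative, so
\[
 |g(\xi+Z)+Z|\le2\delta+C_k\delta(3+|Z|)^{J_0}.
\]
Taking the second moment gives $e_N\le C_k\delta^2$.
\end{proof}

\section{Proofs for approximation to a prescribed accuracy}
\label{app:accuracy}

\subsection{Peak polynomials}

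\begin{lemma}
\label{lem:peak}
There is an integer $K$ with $k\le K\le e^{C\sqrt{k\log k}}$ and the
following property. For all $x_1,\dots,x_k\in\R$ and every integer $M\ge1$,
some real polynomial $Q$ of degree at most $8\cdot2^kKM$ satisfies
\[
 |Q(x)|\le\exp\Bigl(\frac1{16}\min_j(x-x_j)^2\Bigr)\quad(x\in\R),
 \qquad
 |Q(iv)|\ge e^M\quad(v\ge300\sqrt{KM}).
\]
\end{lemma}

\begin{proof}
Set
\[
 \alpha=\sqrt{\frac{\log k}{k}},\quad \beta=\frac{32}{\alpha},\quad
 G=C_0k,\quad U=3k^3G,\quad K=\bigl\lceil11ke^{\alpha k}(2U)^\beta\bigr\rceil .
\]
Since $\log K\le C(\log C_0)\sqrt{k\log k}$, we can fix a large absolute
constant $C_0$ such that $e^G\ge32\cdot2^kK$. Put
$\varrho=\sqrt{8\cdot2^k}\le e^G$.

Let $a_j=x_j/(5\sqrt{KM})$, labelled in increasing order of $|a_j|$, and
let $u_j=\log\max(|a_j|,9)$. Cut the sequence into blocks wherever
consecutive $u_j$ differ by more than $G$. Each block has width at most
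$(k-1)G$. Call a block \emph{far} if its smallest $u_j$ is at least $U$.
The other points are \emph{near}, and they satisfy $u_j\le2U$.

\emph{Near points.} For each near point with $|a_j|>9$, let
$\nu_j=4e^{\alpha j}u_j^\beta\ge4$ and $m_j=\lceil\nu_j\rceil$. With the
product taken over these points, define
\[
 F_1(x)=\frac{x}{10}\prod_j\bigl(1-x^2/a_j^2\bigr)^{m_j}.
\]
Its degree is at most $K$. We claim that $|F_1|\le1$ within distance $1$ of
every near point. If $|x|\le10$, every factor has modulus at most $1$.
Otherwise, let $|x-a_j|\le1$ with $|a_j|>9$. Then $x^2\le2a_j^2$, and
\[
 |1-x^2/a_l^2|\le
 \begin{cases}
  1,&l>j,\\
  3/|a_j|\le e^{-u_j/2},&l=j,\\
  2(a_j/a_l)^2-1\le e^{4(u_j-u_l)},&l<j .
 \end{cases}
\]
Since $t^\beta(1-t)\le1/\beta$ on $[0,1]$ and
$\sum_{i\ge1}e^{-\alpha i}\le1/\alpha$,
\[
 \sum_{l<j}m_l\Bigl(1-\frac{u_l}{u_j}\Bigr)
 \le2\nu_j\sum_{l<j}e^{-\alpha(j-l)}
   \Bigl(\frac{u_l}{u_j}\Bigr)^\beta\Bigl(1-\frac{u_l}{u_j}\Bigr)
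 \le\frac{\nu_j}{16}.
\]
Hence $\log|F_1(x)|\le u_j(1+\nu_j/4-\nu_j/2)\le0$, which proves the claim.

\emph{Far points.} List the far blocks in increasing order as
$I_1,I_2,\dots$. Set
\[
 S_0=K,\qquad n_i=\lceil(1+1/k)S_{i-1}\rceil,\qquad S_i=S_{i-1}+|I_i|n_i,
\]
and define
\[
 F_2(x)=\prod_i\prod_{l\in I_i}(1-x/a_l)^{n_i}.
\]
Since $S_{i-1}\ge k$, we have $n_i\le(1+2/k)S_{i-1}$, and so
$S_i\le(1+2/k)2^{|I_i|}S_{i-1}$. The degree of $F_1F_2$ is thus at most
$e^22^kK\le8\cdot2^kK$.

Let $|x-a_j|\le\varrho$. If $l$ lies in a far block later than the block of
$j$, then $|x/a_l|\le2e^{-G}$. The product of all these factors has modulus
at most $\exp(16\cdot2^kKe^{-G})\le2$. In particular, $|F_2(x)|\le2$ if
$a_j$ is near.

Suppose instead that $j\in I_i$, and let $u\ge U$ be the smallest $u_l$ in
$I_i$. There are at most $S_{i-1}$ linear factors in $F_1$ and the earlier
blocks. Each has modulus at most $1+|x|\le e^{u+kG}$. For $l\in I_i$ we
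have $|1-x/a_l|\le e^{kG}$, and $|1-x/a_j|\le e^{G-u}$. The logarithm of
the modulus of the product of these factors is at most
\[
 S_{i-1}(u+kG)+n_i(k^2G-u)\le S_{i-1}(3k^2G-u/k)\le0 .
\]
Hence $|F_1F_2(x)|\le2$ if $a_j$ is far.

\emph{Gaussian growth.} Suppose that a polynomial of degree at most $q$ is
bounded by $1$ on $[-5\sqrt q,5\sqrt q]$. By the extremal property of
Chebyshev polynomials and $\log t\le t/e$, its modulus at any real $z$ is
at most
\[
 \max\Bigl\{1,\Bigl(\frac{2|z|}{5\sqrt q}\Bigr)^q\Bigr\}\le e^{z^2/32}.
\]
Define $Q(x)=(F_1F_2/2)^M$, evaluated at $x/(5\sqrt{KM})$. Around a far
point, apply this bound to $Q$ with $q=\varrho^2KM$. Around a near point,
apply it to the factor $F_1^M$ with $q=KM$, and to $(F_2/2)^M$ with
$q=\varrho^2KM$. In both cases $|Q(x_j+z)|\le e^{z^2/16}$.

Finally, all roots are real, so $|F_1F_2(iv)|\ge v/10$ for $v>0$. This is
at least $2e$ for $v\ge60$, which gives the lower bound on $|Q|$.
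\end{proof}

\subsection{Plane waves}

\begin{proof}[Proof of Proposition~\ref{prop:wave}]
With $K$ from Lemma~\ref{lem:peak}, set
\[
 M=\lceil1800^2K\Omega^2\rceil,\qquad y=300\sqrt{KM},\qquad
 q=8\cdot2^kKM,\qquad N=2q .
\]
Then $y\Omega\le M/6$. Fix $a\in\R$ and put $z=a+iy$. Define the Cauchy
kernel
\[
 H_z(x)=\frac1{x-z}\ \text{ on the line},\qquad
 H_z(x)=\frac1{2R}\cot\frac{x-z}{2R}\ \text{ on the circle}.
\]
We first show that $H_z$ is within $12e^{-M}/y$ of the complex span of
$\F_N$ in $L^2(p)$.

On the line, apply Lemma~\ref{lem:peak} to the points $x_j-a$, and put
$Q_a(x)=Q(x-a)$. On the circle, apply it to the points $R\sin((x_j-a)/R)$,
and put $Q_a(x)=Q(R\sin((x-a)/R))$. The sine is $1$-Lipschitz and
$\sinh t\ge t$. So in both cases
\[
 \norm{Q_a}_{L^4(p)}^4\le\E e^{Z^2/4}=\sqrt2,\qquad |Q_a(z)|\ge e^M .
\]
Let $\widetilde H=H_z\,(1-Q_a/Q_a(z))$. The pole cancels, so $\widetilde H$
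is a polynomial, or a trigonometric polynomial, of degree at most $q$. Also
\[
 \|H_z-\widetilde H\|_{L^2(p)}\le2e^{-M}\norm{H_z}_\infty .
\]
This settles the line, where $\norm{H_z}_\infty=1/y$.

On the circle we may assume $\Omega R>2q$, since otherwise the wave already
lies in $\F_N$. Then $qy/R\le M/12$ and $y/R\le1/12$, so
$\norm{H_z}_\infty\le2/y$. Put $A=\mean(Q_a^2)$. Parseval's identity and
Cauchy--Schwarz give
\[
 e^{2M}\le|Q_a(z)|^2\le(2q+1)e^{2qy/R}A,
\]
and hence $A\ge e^M$. Moreover,
$|\mean(\widetilde H)|\le\norm{H_z}_\infty(1+\sqrt A\,e^{-M})$. Subtracting
$\mean(\widetilde H)Q_a^2/A$ from $\widetilde H$ gives a function of mean
zero and degree at most $2q$. The subtracted term has $L^2(p)$ norm at most
$4e^{-M}\norm{H_z}_\infty$. This proves the bound for $H_z$.

Now let $h$ be a real unit vector in $L^2(p)$ orthogonal to $\F_N$. Let
$\Phi$ be the convolution of $hp$ with the Cauchy density of scale $y$,
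wrapped in the case of the circle. Then
\[
 |\Phi(a)|=\frac1\pi\left|\operatorname{Im}\int H_z\,h\,p\right|
 \le\frac{4e^{-M}}{y}\qquad\text{for every }a .
\]
Put $r=ye^{2M/3}$. The integral of $|\Phi|$ over the points within distance
$r$ of a center is at most $8ke^{-M/3}$. Let $\mathsf C$ be an independent
standard Cauchy variable. By Cauchy--Schwarz, the integral over the
remaining points is at most
\[
 \mathbb P(|Z+y\mathsf C|>r)^{1/2}\le2e^{-M/3}.
\]
The Cauchy density has Fourier transform $e^{-y|\zeta|}$. Therefore
\[
 \left|\int e^{i\zeta x}h(x)p(x)\,\dd x\right|
 \le e^{y\Omega}\norm{\Phi}_{L^1}\le10ke^{-M/6}\le e^{-\Omega^2}.
\]
Taking the supremum over $h$ proves the proposition.
\end{proof}

\subsection{Superposition of plane waves}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Work at unit noise with $d\le k$, and take $C_1$ large. In (F),
\eqref{eq:trivial} allows us to assume that $R\ge\lambda^{-1/2}$. Let
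\[
 P(x)=\sum_jw_je^{-|x-x_j|^2/2},\qquad f=\log(1+e^\lambda P),
\]
where in (F) the sum runs over all periodic copies of the centers. The
density is $p=(2\pi)^{-d/2}P$, and its score $s$ satisfies
$s-\nabla f=s/(1+e^\lambda P)$.

By Jensen's inequality, $\int|s|^4p\le\E|Z|^4\le(k+2)^2$. Also
\[
 \int(1+e^\lambda P)^{-4}p\le e^{-\lambda/2}(2\pi)^{-d/2}\int\sqrt P
 \le e^{-\lambda/2}\sqrt{k2^d}.
\]
Cauchy--Schwarz now gives
\begin{equation}
 \norm{s-\nabla f}_{L^2(p)}^2\le(k+2)(k2^k)^{1/4}e^{-\lambda/4}.
 \label{eq:reg}
\end{equation}

Next we continue $f$ analytically. Put $\gamma=1/(2\sqrt\lambda)$, and
consider the entire extension $P(x+iv)$ for $|v|\le\gamma$. The terms with
$|x-x_j|\le2\sqrt\lambda$ have argument in $[-1,1]$, so their real parts
are nonnegative. The remaining terms have total modulus at most
\[
 e^{1/8}e^{-3\lambda/2}\sum_jw_je^{-|x-x_j|^2/8}
 \le C\sqrt\lambda\,e^{-3\lambda/2}\le\tfrac12e^{-\lambda}.
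\]
Thus $\operatorname{Re}(e^\lambda P)\ge-1/2$ in this tube. On the
half-plane $\operatorname{Re}w\ge-1/2$ we have $|\log(1+w)|\le2|w|$. Hence
$f$ is holomorphic in the tube, and $|f(x+iv)|\le3e^\lambda P(x)$. Shifting
the contour gives
\[
 |\widehat f(\zeta)|\le3e^\lambda(2\pi)^{d/2}e^{-\gamma|\zeta|}.
\]

Fourier inversion therefore gives phases $\beta(\zeta)$ and amplitudes
$0\le A(\zeta)\le3e^\lambda|\zeta|e^{-\gamma|\zeta|}$ such that
\[
 \nabla f(x)=\int\frac{\zeta}{|\zeta|}
   \cos\bigl(\zeta\cdot x+\beta(\zeta)\bigr)A(\zeta)\,\dd\zeta .
\]
In (F), $\dd\zeta$ means $R^{-1}$ times counting measure on the nonzero
points of $\mathbb Z/R$. In both settings,
\[
 \int A(\zeta)e^{\gamma|\zeta|/2}\,\dd\zeta
 \le3e^\lambda\frac4\gamma\int e^{-\gamma|\zeta|/4}\,\dd\zeta
 \le3e^\lambda\bigl(16\sqrt{k\lambda}\bigr)^{k+1}\le e^{2\lambda},
\]
where the last step uses $\lambda\ge C_1k^2$.

Take $\Omega=12\lambda^{3/2}$, and take $N$ from
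Proposition~\ref{prop:wave}. The frequencies $|\zeta|>\Omega$ contribute at
most $e^{2\lambda-\gamma\Omega/2}=e^{-\lambda}$ in the supremum norm. For
$|\zeta|\le\Omega$, put $\theta=\zeta/|\zeta|$. The projection of $p$ onto
$\theta$ is a one-dimensional mixture with at most $k$ components. Thus
Proposition~\ref{prop:wave} approximates the corresponding wave within
$e^{-\Omega^2}$ by a field $\theta\,g(\theta\cdot x)$, which belongs to
$\F_N$. By Minkowski's inequality, the distance in $L^2(p)$ from $\nabla f$
to $\F_N$ is at most
\[
 e^{2\lambda-\Omega^2}+e^{-\lambda}\le2e^{-\lambda}.
\]
Together with \eqref{eq:reg}, this gives $e_N\le e^{-\lambda/5}$.
\end{proof}

\end{document}
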